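# Computational Lower Bounds for Quantile Regression with Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally weighted censored quantile regression needs only conditionally independent censoring and linearity at one quantile level, but it smooths over all $p$ covariates. We study how much of the resulting cost dimension reduction can remove. We assume covariates uniform on a cube, regular densities, sufficient follow-up, and dimension-free mean-square bounds on the gradients and Hessians of the conditional distribution functions. The sample size needed for accuracy $\varepsilon$ is then $D^{\Theta(1)}$, where $D=\binom{p+\lceil1/\varepsilon\rceil}{p}$. If the derivative bounds hold pointwise and the distributions depend on only two linear indices, $O\{(p\varepsilon^{-2}+\varepsilon^{-5})\log(1/\varepsilon)\}$ observations suffice. The statistical query complexity, however, remains $D^{\Theta(1)}$. For unrestricted algorithms we give a reduction from learning with errors (LWE). If LWE requires superpolynomial circuits, no polynomial-time estimator in the index model has an error bound of the form $p^An^{-a}$ with $a>0$. If LWE requires exponential circuits, our upper bound on running time is optimal up to a logarithmic factor in the exponent for $\varepsilon\ge p^{-1/2}$. The hard examples can have arbitrarily light censoring.

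**Key Words:** Curse of dimensionality; Dimension reduction; Learning with errors; Quantile regression; Random censoring; Statistical query.

## 1 Introduction

Suppose that a survival time $T_i\ge0$ is studied together with a vector $\mathbf x_i$ of $p$ covariates, and that follow-up may end early at a censoring time $C_i\ge0$. The data are $n$ independent copies of $(\mathbf x,Y,\delta)$, where
$$Y=\min(T,C),\qquad \delta=I(T\le C),\tag{1}$$
and $T$ and $C$ are independent given $\mathbf x$. Write $\tilde{\mathbf x}=(1,\mathbf x^T)^T$. For one fixed $\tau\in(0,1)$, the conditional quantile of $T$ is assumed to satisfy
$$Q_T(\tau|\mathbf x)=\tilde{\mathbf x}^T\boldsymbol\beta_0 .\tag{2}$$
We ask how much data and how much computation are needed to estimate $\boldsymbol\beta_0$.

The classical methods add one of three assumptions. Powell (1986) takes every $C_i$ to be observed. Ying, Jung and Wei (1995) take the censoring to be independent of the covariates. Portnoy (2003) and Peng and Huang (2008) take all lower quantiles to be linear, and He et al. (2022) show that this last approach scales to growing $p$.

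Wang and Wang (2009) dispensed with all three assumptions. Their estimator solves one convex program, with weights obtained from a local Kaplan–Meier estimator. Leng and Tong (2013) and De Backer, El Ghouch and Van Keilegom (2019) proposed alternatives that smooth the censoring distribution instead. Kernel smoothing deteriorates quickly as $p$ grows, so later authors reduced the covariates to a few linear indices (Wang, Zhou and Li, 2013), or replaced the kernel by trees (Wey, Wang and Rudser, 2014) or forests (Li and Bradic, 2020). One would hope that some procedure of this kind is both fast and accurate, at least when the index structure is exactly true.

We give lower bounds against this possibility, for uniform covariates and under the regularity conditions of Section 3.1. First, without index structure, the sample size needed for accuracy $\varepsilon$ lies between two fixed powers of $\binom{p+\lceil1/\varepsilon\rceil}{p}$. This is $p^{\Theta(1/\varepsilon)}$ when $\varepsilon\ge p^{-1/2}$. Second, with two indices, a sample size linear in $p$ suffices, but the complexity for statistical query algorithms is still that of the unstructured problem. Third, the obstruction extends to all algorithms if LWE is hard. Under exponential hardness of LWE, an estimator whose running time is polynomial in $p$ cannot have worst-case error of smaller order than $1/\log\log p$.

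We know of no published computational lower bound for the model (1)–(2). The lower bounds of Robins and Ritov (1997) and Robins et al. (2009) for incomplete data are informational, and they need nuisance functions much richer than an index model. We borrow their device of perturbing two nuisance functions together. Song, Zadik and Bruna (2021) and Damian et al. (2024) show that a hidden index can be hard to recover. In our problem the index is only a nuisance, and without censoring ordinary quantile regression would estimate $\boldsymbol\beta_0$ without finding it. Verchand et al. (2026) and Diakonikolas, Kane and Pittas (2026) obtain computational gaps for data missing not at random, whereas the censoring here is ignorable.

Our cryptographic argument adapts the small-secret reductions of Micciancio (2018) and Gupte, Vafa and Vaikuntanathan (2022). Diakonikolas, Kane and Ren (2023) used the latter to obtain nearly optimal exponents in agnostic learning.

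Section 2 constructs the hard examples and describes the models of computation. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are collected in the Appendix.

## 2 The proposed construction

### 2.1 Background

Let $F(t|\mathbf x)$ and $G(t|\mathbf x)$ be the conditional distribution functions of $T$ and $C$, with densities $f$ and $g$. Put $W_0(t,\mathbf x)=1/\{1-G(t|\mathbf x)\}$, and for any weight function $W$ define
$$\mathbf M(\boldsymbol\beta,W)=E\big[\tilde{\mathbf x}\{\delta W(Y,\mathbf x)I(Y\le\tilde{\mathbf x}^T\boldsymbol\beta)-\tau\}\big].\tag{3}$$
Then $\mathbf M(\boldsymbol\beta,W_0)=E[\tilde{\mathbf x}\{F(\tilde{\mathbf x}^T\boldsymbol\beta|\mathbf x)-\tau\}]$ is the gradient of a convex function minimized at $\boldsymbol\beta_0$. The weights satisfy
$$E\{W_0(t,\mathbf x)I(Y>t)+\delta W_0(Y,\mathbf x)I(Y\le t)\mid\mathbf x\}=1,\tag{4}$$
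because the two terms have conditional means $1-F(t|\mathbf x)$ and $F(t|\mathbf x)$. This is conservation of mass in the redistribution scheme of Efron (1967).

Our upper bounds solve (4) and then find a zero of (3). A lower bound must do more than show that the weights are hard to learn, since an estimator might avoid them. We therefore hide a change in $\boldsymbol\beta_0$ itself.

### 2.2 A hidden regression effect

Put $L=-\log(1-\tau)$, and fix $0<\mu\le\min(L,1)$ and $0<t_0\le1/4$. Under the reference law $P_0$, the vector $\mathbf x=(x_1,\dots,x_p)^T$ is uniform on $[-1/2,1/2]^p$, the times $T$ and $C$ are exponential with rates $L$ and $\mu$, and all three are independent. Thus $Q_T(\tau|\mathbf x)=1$.

For an integer $m\ge2$, set
$$\omega=2\pi m/t_0,\qquad \eta=\mu/8,\qquad \alpha=\eta/\omega .$$
Let $\chi(t)=\sin^2\{\pi t/(2t_0)\}$ for $t\le t_0$ and $\chi(t)=1$ afterwards. Let $w(t)=\sin^2(\pi t/t_0)$ on $[t_0,2t_0]$ and $w(t)=0$ elsewhere. Given a phase $\theta$, write $\psi=\omega t+2\pi\theta$ and define the hazards
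$$\lambda_T=L+\frac{\eta x_1w\cos\psi}{1+\alpha\chi\cos\psi},\qquad
\lambda_C=\mu+\frac{\eta\chi\sin\psi-(\alpha\chi'+\eta x_1w)\cos\psi}{1+\alpha\chi\cos\psi}.\tag{5}$$
For a smooth function $\varphi$, let $P_\varphi$ be the law under which $\mathbf x$ is uniform and $T$ and $C$ are conditionally independent with hazards (5) at $\theta=\varphi(\mathbf x)$. We write $P_{\mathbf z}$ when $\varphi(\mathbf x)=\mathbf z^T\mathbf x$ for a nonzero integer vector $\mathbf z$ with $z_1=0$.

Lemma 1 verifies two exact properties. First, if $p_0(t,\delta)$ is the density of $(Y,\delta)$ under $P_0$, then the conditional density under (5) is
$$p_0(t,\delta)\{1+r(t,\delta,x_1,\theta)\},\qquad r=\operatorname{Re}\{A(t,\delta,x_1)e^{2\pi i\theta}\},\quad |A|\le1/4.\tag{6}$$
Averaging over a uniform phase therefore returns $P_0$.

Second, the cumulative hazard of $T$ equals $L(t-\Delta x_1)$ for all $t\ge2t_0$, whatever the phase. Consequently
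$$Q_T(\tau|\mathbf x)=1+\Delta x_1,\qquad \frac{c_0}{m}\le\Delta\le\frac{2c_0}{m},\qquad c_0=\frac{\eta^2t_0^2}{8\pi L}.\tag{7}$$
So $x_1$ has a linear effect on the $\tau$th quantile, but once the phase is averaged out, the observed outcome is independent of $x_1$.

**Remark 1.** Each distribution function moves by only $O(1/m)$. One might expect the hidden effect to be the product of the two changes, of order $m^{-2}$. It is of order $m^{-1}$ because the failure hazard oscillates with an amplitude that does not shrink, in step with the risk set. This is what makes the lower and upper exponents below agree.

**Remark 2.** Under $P_{\mathbf z}$ the censoring rate is $\mu/(L+\mu)$. Every quantile of level at least $1-e^{-3Lt_0}$ is linear with the same slope $\Delta$. By choosing $\mu$ and $t_0$ small, we can make censoring as light as we wish and confine the failure of global linearity to the lowest quantiles. These choices affect only the constants.

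### 2.3 Computation

A *statistical query algorithm of complexity $M$* (Kearns, 1998) adaptively chooses at most $M$ functions $h(\mathbf x,Y,\delta)$ with values in $[-1,1]$. For each it receives a number within $1/M$ of $Eh$. It may randomize, it may do unlimited computation between queries, and it must succeed for all admissible answers.

For unrestricted estimators, *cost* means the size of a randomized Boolean circuit that reads the observations in fixed-point notation. The input bits count toward the size. A polynomial-time algorithm has polynomial cost.

The LWE problem (Regev, 2009) in dimension $\ell$ is as follows. Take $q=\ell^3$ and $\sigma=\ell^{-2}$. We are given pairs $(\mathbf a_i,b_i)$, with the $\mathbf a_i$ independent and uniform on $\mathbb Z_q^\ell$. The task is to decide whether the $b_i$ are uniform on $\mathbb T=\mathbb R/\mathbb Z$ and independent of everything else, or
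$$b_i=\mathbf a_i^T\mathbf s/q+e_i\pmod 1,$$
with one uniform secret $\mathbf s\in\mathbb Z_q^\ell$ and independent errors $e_i\sim N(0,\sigma^2)$. The advantage of a circuit is the absolute difference between its acceptance probabilities in the two cases.

Let $H(\ell)$ be the least $H$ such that some circuit of size at most $H$ has advantage at least $1/H$. We use two hypotheses.

- **H1** $H(\ell)/\ell^A\to\infty$ for every $A$.
- **H2** $H(\ell)\ge e^{c\ell}$ for some $c>0$ and all large $\ell$.

H1 is a standard assumption of lattice cryptography. It is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert, Regev and Stephens-Davidowitz, 2017). H2 is its exponential-time version. Both are unproved, and we say explicitly where they are used.

## 3 Statistical and computational complexity

### 3.1 Notations and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a twice continuously differentiable function $h$ of $\mathbf x$, put $R(h)=|\nabla h|^2+\|\nabla^2h\|_F$. Let $p\ge2$, and let $B\ge1$ be a constant that does not depend on $p$. In addition to (1) and (2), consider the following conditions.

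- **A1** The vector $\mathbf x$ is uniform on $[-1/2,1/2]^p$, and $1/2\le\tilde{\mathbf x}^T\boldsymbol\beta_0\le3/2$ on this cube.
- **A2** For $0\le t\le2$ and all $\mathbf x$, we have $1/B\le f(t|\mathbf x)\le B$ and $g(t|\mathbf x)\le B$. Also $P(Y>2|\mathbf x)\ge1/B$.
- **A3** For $0\le t\le2$, the functions $h=F(t|\cdot)$ and $h=G(t|\cdot)$ are twice continuously differentiable, with $E\{R(h)^2\}\le B^2$.
- **A4** The functions in A3 satisfy $R(h)\le B$ everywhere. They depend on $\mathbf x$ only through two unknown linear combinations, the same for all $t$.

Assumptions A1–A3 are versions of the regularity conditions of Wang and Wang (2009) with constants free of $p$. Under A1 and A2 the target quantile lies well inside the follow-up period for every subject. Assumption A4 is the situation for which dimension reduction is designed.

Let $\mathcal M$ be the class of laws satisfying A1–A3, and let $\mathcal I\subset\mathcal M$ be the class that also satisfies A4. A procedure is *$\varepsilon$-accurate* on a class if $|\hat{\boldsymbol\beta}-\boldsymbol\beta_0|\le\varepsilon$ with probability at least $3/4$ under every member of the class. Put
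$$D=\binom{p+\lceil1/\varepsilon\rceil}{p}.$$

Throughout, $B$ is at least a threshold $B_0(\tau,\mu,t_0)$, and $0<\varepsilon\le\varepsilon_0$. The positive constants $c$, $K$ and $\varepsilon_0$ depend only on $(\tau,\mu,t_0,B)$, and on the constant in H2 when H2 is assumed. The values of $c$ and $K$ may change from line to line.

### 3.2 Sample size and statistical queries

The first theorem determines the complexity of the unstructured problem up to constants in the exponent, uniformly in $p$ and $\varepsilon$.

**Theorem 1.**

*(a) There is a statistical query algorithm of complexity at most $D^K$ that is $\varepsilon$-accurate on $\mathcal M$. There is also an $\varepsilon$-accurate estimator whose sample size and running time are at most $D^K$.*

*(b) Every estimator that is $\varepsilon$-accurate on $\mathcal M$ uses at least $D^c$ observations.*

Index structure reduces the sample size dramatically, but it does not reduce the query complexity.

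**Theorem 2.**

*(a) There is an estimator, computed by exhaustive search, that is $\varepsilon$-accurate on $\mathcal I$ with*
$$n\le K(p\varepsilon^{-2}+\varepsilon^{-5})\log(1/\varepsilon).$$

*(b) Every statistical query algorithm that is $\varepsilon$-accurate on $\mathcal I$ has complexity at least $D^c$.*

When $p\ge\varepsilon^{-3}$, part (a) has the usual parametric order $p/\varepsilon^2$ up to a logarithm, while part (b) gives $p^{c/\varepsilon}$. Theorems 1 and 2 use no hardness hypothesis.

### 3.3 Unrestricted algorithms

Not every estimator is a statistical query algorithm. The next theorem applies however the weights are learned, and also to estimators that use no weights.

**Theorem 3.** *Let $p^{-1/2}\le\varepsilon\le\varepsilon_0$ and $u=\varepsilon^{-1}\log p$. If an estimator of cost $\mathcal T$ is $\varepsilon$-accurate on $\mathcal I$, then*
$$(p\mathcal T)^K\ge H(\ell)\quad\text{for some integer }\ell\ge cu/\log u.\tag{8}$$
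*This has the following consequences.*

*(a) Under H1, for each $a>0$, the least cost of $p^{-a}$-accuracy on $\mathcal I$ grows faster than every polynomial in $p$. In particular, for no constants $A,a>0$ does an estimator with running time polynomial in $(n,p)$ have error $O(p^An^{-a})$ with probability $3/4$, uniformly over $n$, $p$ and $\mathcal I$.*

*(b) Under H2, $\mathcal T\ge p^{-1}\exp(cu/\log u)$. In particular, an estimator of cost at most $p^A$ can be $\varepsilon$-accurate on $\mathcal I$ only if $\varepsilon\ge c_A/\log\log p$, for some $c_A>0$ and all large $p$.*

Theorem 1(a) gives cost $\exp(Ku)$. Under H2 this is optimal on $\mathcal I$ up to the factor $\log u$ in the exponent, although the estimator makes no use of the indices.

Wang and Wang (2009) bound each partial derivative separately, which is weaker than bounding a norm of the Hessian. Let $\mathcal I'$ be the class of laws that satisfy A1, A2 and the two-index condition in A4, and for which every first- and second-order partial derivative of $F(t|\cdot)$ and $G(t|\cdot)$, $0\le t\le2$, is bounded by $B$. On this class the error does not tend to zero at all.

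**Theorem 4.** *Under H1 there is a constant $\varepsilon_1>0$, not depending on $p$, such that the least cost of $\varepsilon_1$-accuracy on $\mathcal I'$ grows faster than every polynomial in $p$.*

All the lower bounds hold even if only the coefficient of $x_1$ is to be estimated.

**Remark 3.** The hard examples are easy to detect when computation is free. Suppose that $\mathbf z$ ranges over $N\ge2$ known candidates, and put $r_{\mathbf z}=r(Y,\delta,x_1,\mathbf z^T\mathbf x)$. This bounded statistic has mean zero under $P_0$. Under $P_{\mathbf z}$ its mean is $E_0|A|^2/2\ge c$, because $|A|\ge1/8$ when $\delta=0$ and $t\ge t_0$. By Hoeffding's inequality, the largest of the $N$ sample means detects the effect from $K\log N$ observations. In Theorem 3 this is only $K\varepsilon^{-1}\log p$ observations.

## 4 Concluding remarks

The difficulty comes from dropping the three classical assumptions together. If censoring is independent of $\mathbf x$, the proof of Theorem 1(a) needs only constant polynomials in $\mathbf x$, and the cost on $\mathcal M$ becomes polynomial in $p/\varepsilon$. If every $C_i$ is recorded, the iteration of Lemma 5 can be run on $E[\tilde{\mathbf x}I(C>2)\{I(Y\le\tilde{\mathbf x}^T\boldsymbol\beta)-\tau\}]$, again at polynomial cost. Global linearity is treated by He et al. (2022) under their own regularity conditions.

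Our results concern worst-case dependence on $p$. They do not conflict with limit theorems for fixed $p$, or with good performance when the indices can be found from low-order moments. They do show that, under H1, a polynomial guarantee for a dimension reduction, tree or forest method needs an assumption beyond A1–A4.

Two questions remain. We have not removed the factor $\log u$ in Theorem 3(b), nor determined the best constants in the exponents. We have also treated only the uniform design. The lower bounds carry over to any larger class of designs, but the upper bounds would need new approximation arguments.

## 5 Appendix

For functions of $(t,\mathbf x)$, write $\|U\|^2=E\int_0^2U(t,\mathbf x)^2dt$. We begin with six lemmas.

**Lemma 1.** *The hazards (5) are positive, and (6) and (7) hold. Every $P_\varphi$ satisfies A1 and A2. For $h=F(t|\cdot)$ or $h=G(t|\cdot)$,*
$$R(h)\le K_0\{1+R(\varphi)\}/m,\tag{9}$$
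*where $K_0$ depends only on $(\tau,\mu,t_0)$. Hence $P_{\mathbf z}\in\mathcal I$ when $|\mathbf z|^2\le m$. Moreover, $P_{\mathbf z}\in\mathcal I'$ when $\mathbf z\in\{0,1\}^p$, and $P_0$ belongs to both classes.*

**Proof.** We have $\alpha\le1/400$, $|\alpha\chi'|\le\eta/8$ and $|x_1w|\le1/2$. Therefore $|\lambda_T-L|\le L/4$ and $|\lambda_C-\mu|\le\mu/4$, which gives positivity and A2.

Since $\alpha\omega=\eta$,
$$\lambda_T+\lambda_C=L+\mu-\frac{d}{dt}\log(1+\alpha\chi\cos\psi).$$
As $\chi(0)=0$, the survival function of $Y$ is $e^{-(L+\mu)t}(1+\alpha\chi\cos\psi)$. Multiplying it by each hazard gives (6), with
$$r=\begin{cases}(\alpha\chi+\eta x_1w/L)\cos\psi,&\delta=1,\\ \{\alpha\chi-(\alpha\chi'+\eta x_1w)/\mu\}\cos\psi+(\eta\chi/\mu)\sin\psi,&\delta=0.\end{cases}$$
The amplitude is at most $1/400+13/64<1/4$.

Put $\kappa(\psi)=\cos\psi/(1+\alpha\cos\psi)$. Its mean over a period is
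$$\bar\kappa=\alpha^{-1}\{1-(1-\alpha^2)^{-1/2}\}\in[-\alpha,-\alpha/2].$$
Because $\chi=1$ on the support of $w$, the cumulative hazard of $T$ is
$$\Lambda_T(t)=Lt+\eta x_1J(t,\theta),\qquad J(t,\theta)=\int_0^tw(s)\kappa(\omega s+2\pi\theta)\,ds.$$
On $[t_0,2t_0]$ the function $w$ contains only the frequencies $0$ and $\pm2\pi/t_0$. The frequencies of the other factor are multiples of $2\pi m/t_0$, with $m\ge2$. Hence $J(t,\theta)=t_0\bar\kappa/2$ for all $t\ge2t_0$ and all $\theta$. This gives $\Lambda_T(t)=L(t-\Delta x_1)$ with $\Delta=-\eta t_0\bar\kappa/(2L)$, and the bounds on $\Delta$ in (7) follow. Since $\Delta\le t_0$, the point $1+\Delta x_1$ lies in $[1/2,3/2]$ and exceeds $2t_0$. This proves (7) and A1.

The functions $\kappa-\bar\kappa$, $\kappa'$ and $\kappa''$ have uniformly bounded periodic primitives, and $w$ has total variation 2. Integration by parts shows that $J$, $\partial_\theta J$ and $\partial_\theta^2J$ are $O(1/m)$ uniformly. Also
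$$\Lambda_C=(L+\mu)t-\log(1+\alpha\chi\cos\psi)-\Lambda_T .$$
So all first and second derivatives of $F=1-e^{-\Lambda_T}$ and $G=1-e^{-\Lambda_C}$ with respect to $(x_1,\theta)$ are $O(1/m)$. The chain rule gives (9), and it gives bounded partial derivatives when $\mathbf z\in\{0,1\}^p$. Finally, $R(\mathbf z^T\mathbf x)=|\mathbf z|^2$, and the two indices are $x_1$ and $\mathbf z^T\mathbf x$. The claim about $P_0$ is immediate. ∎

**Lemma 2.** *Changing $\varepsilon$ by a constant factor changes $\log D$ by at most a constant factor. Let $m=\lfloor c_0/(3\varepsilon)\rfloor$, and let $\mathcal Z$ be the set of nonzero vectors $\mathbf z$ of nonnegative integers with $z_1=0$ and $|\mathbf z|^2\le m$. Then $\Delta\ge3\varepsilon$ and $N=|\mathcal Z|\ge D^c$.*

**Proof.** The number $\binom{i+j}{i}$ counts vectors of $i$ nonnegative integers with sum at most $j$. Splitting such a vector into two shows that this number is submultiplicative in $j$, and by symmetry it is submultiplicative in $i$. So changing either argument by a constant factor changes its logarithm by at most a constant factor.

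Put $d=p-1$, $s=\min(d,m)$ and $\varrho=\max(d,m)/s$. If $m\le d$, count the zero-one vectors with at most $m$ ones. If $m>d$, count the vectors with entries at most $\sqrt\varrho$. In both cases $N+1\ge\max(2,\sqrt\varrho)^s$. On the other hand,
$$\binom{d+m}{s}\le(8\varrho)^s\le\max(2,\sqrt\varrho)^{5s}.$$
This proves the bound on $N$ for small $\varepsilon_0$. The bound on $\Delta$ follows from (7). ∎

**Lemma 3.** *If $h$ is twice continuously differentiable on the cube, its $L^2$ distance from the polynomials of total degree at most $k$ is at most $k^{-1}\{E(|\nabla h|^2+\|\nabla^2h\|_F^2)\}^{1/2}$.*

**Proof.** Let $e_j$ be the orthonormal Legendre polynomials on $[-1/2,1/2]$. Put $v(y)=1/4-y^2$ and $\gamma_j=j(j+1)$. The Legendre equation and its derivative give
$$(ve_j')'=-\gamma_je_j,\qquad (v^2e_j'')''=\gamma_j(\gamma_j-2)e_j .$$
Let $h_\nu$ be the coefficient of $h$ on $e_\nu(\mathbf x)=\prod_ie_{\nu_i}(x_i)$. Integration by parts produces no boundary terms. Bessel's inequality in the corresponding weighted spaces therefore gives, for $i\ne j$,
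$$\sum_\nu h_\nu^2\gamma_{\nu_i}\le E\{v(x_i)(\partial_ih)^2\},\qquad \sum_\nu h_\nu^2\gamma_{\nu_i}\gamma_{\nu_j}\le E\{v(x_i)v(x_j)(\partial_{ij}h)^2\},$$
$$\sum_\nu h_\nu^2\gamma_{\nu_i}(\gamma_{\nu_i}-2)\le E\{v(x_i)^2(\partial_{ii}h)^2\}.$$
Sum these over the indices, taking the first twice, to obtain
$$\sum_\nu h_\nu^2\Big(\sum_i\gamma_{\nu_i}\Big)^2\le\tfrac12E|\nabla h|^2+\tfrac1{16}E\|\nabla^2h\|_F^2 .$$
The lemma follows because $\sum_i\gamma_{\nu_i}\ge\sum_i\nu_i$. ∎

The next lemma shows that equation (4) is well conditioned. With $\gamma=2B^2$, define
$$\Gamma(U,V)=E\int_0^2e^{-2\gamma t}V(t,\mathbf x)\{U(t,\mathbf x)I(Y>t)+\delta U(Y,\mathbf x)I(Y\le t)\}\,dt$$
and $\Gamma_0(V)=E\int_0^2e^{-2\gamma t}V(t,\mathbf x)\,dt$. By (4), $\Gamma(W_0,V)=\Gamma_0(V)$.

**Lemma 4.** *Under A2, $|\Gamma(U,V)|\le2\|U\|\|V\|$ and $\Gamma(U,U)\ge c_1\|U\|^2$, where $c_1=e^{-4\gamma}/(2B)$.*

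**Proof.** Condition on $\mathbf x$, and put $\bar U=e^{-\gamma t}U$ and $\bar V=e^{-\gamma t}V$. The conditional value of $\Gamma$ is
$$\int_0^2P(Y>t|\mathbf x)\bar U(t)\bar V(t)\,dt+\iint_{0<s<t<2}e^{-\gamma(t-s)}f(s|\mathbf x)\{1-G(s|\mathbf x)\}\bar U(s)\bar V(t)\,ds\,dt .$$
The multiplier in the first term lies in $[1/B,1]$. By Young's inequality, the second term is a bilinear form of norm at most $B/\gamma=1/(2B)$. Both claims follow on averaging over $\mathbf x$. ∎

Let $\Theta$ be the set of $\boldsymbol\beta$ with $1/2\le\tilde{\mathbf x}^T\boldsymbol\beta\le3/2$ on the cube. It is a weighted $\ell_1$ ball of Euclidean diameter at most 2, so the projection $\Pi$ onto it can be computed by sorting.

**Lemma 5.** *Assume A1 and A2. Starting from $\boldsymbol\beta^{(0)}\in\Theta$, let $\boldsymbol\beta^{(j+1)}=\Pi[\boldsymbol\beta^{(j)}-B^{-1}\{\mathbf M(\boldsymbol\beta^{(j)},W)+\boldsymbol\xi_j\}]$, where the $\boldsymbol\xi_j$ are arbitrary errors. Then*
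$$|\boldsymbol\beta^{(j+1)}-\boldsymbol\beta_0|\le\Big(1-\frac1{12B^2}\Big)|\boldsymbol\beta^{(j)}-\boldsymbol\beta_0|+\sqrt2\,\|W-W_0\|+|\boldsymbol\xi_j| .$$

**Proof.** The eigenvalues of $E\tilde{\mathbf x}\tilde{\mathbf x}^T$ lie in $[1/12,1]$. For $\boldsymbol\beta\in\Theta$, assumption A2 gives $\mathbf M(\boldsymbol\beta,W_0)=\boldsymbol\Sigma_\beta(\boldsymbol\beta-\boldsymbol\beta_0)$, where $\boldsymbol\Sigma_\beta$ is symmetric with eigenvalues in $[1/(12B),B]$. By the Cauchy–Schwarz inequality,
$$|\mathbf M(\boldsymbol\beta,W)-\mathbf M(\boldsymbol\beta,W_0)|\le\sqrt2B\|W-W_0\|.$$
The projection $\Pi$ is nonexpansive and fixes $\boldsymbol\beta_0$, which completes the proof. ∎

The last lemma is the reduction. Its second step is a continuous form of the arguments of Micciancio (2018) and Gupte et al. (2022).

**Lemma 6.** *Let $p\ge4$, $2\le m\le p$ and $1\le k\le\sqrt p$. Suppose that $u_1=k\log p$ exceeds a sufficiently large absolute constant, and put $\ell=\lfloor u_1/(16\log u_1)\rfloor$. Suppose that a test of cost $\mathcal T$ rejects with probability at most $1/4$ under $P_0$, and with probability at least $3/4$ under every $P_{\mathbf z}$ such that $\mathbf z\in\{0,1\}^p$ has $k$ ones and $z_1=0$. Then $H(\ell)\le(p\mathcal T)^K$.*

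**Proof.** Put $d=p-1$ and drop the first coordinate of $\mathbf z$. For large $u_1$ we have
$$(k+1)\sigma\le\frac14,\qquad \binom dk\ge(d/k)^k\ge e^{u_1/4}\ge4q^\ell .\tag{10}$$
The last inequality holds because $\ell\log q\le3u_1/16$. Let $n\le\mathcal T$ be the sample size of the test.

*Step 1: from noisy phases to survival data.* Put $\rho=\exp\{-2\pi^2(k+1)^2\sigma^2\}$. By (10), $\rho\ge1/4$. Given a row $(\mathbf y,b)\in\mathbb T^d\times\mathbb T$, draw a uniform $x_1$, and let $(x_2,\dots,x_p)$ be the representative of $\mathbf y$ in $[-1/2,1/2)^d$. Then draw $(Y,\delta)$ from
$$p_0(t,\delta)\{1+\rho^{-1}r(t,\delta,x_1,b)\}.$$
By (6), $p_0r$ integrates to zero and $|r|\le\rho$. So this is a probability density, and it can be sampled by rejection from $p_0$ with acceptance probability $1/2$.

A uniform row produces an observation from $P_0$. If $\mathbf y$ is uniform and $b=\mathbf z^T\mathbf y+e$ with an independent $e\sim N\{0,(k+1)^2\sigma^2\}$, the row produces an observation from $P_{\mathbf z}$, because $Ee^{2\pi ie}=\rho$.

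*Step 2: comparison with LWE.* Let $\mathbf z$ be uniform among the zero-one vectors with $k$ ones. Consider four laws for $n$ rows in $\mathbb T^{d+1}$. Secrets are shared by all rows, and the vectors $\mathbf a_i$ are not displayed.

- $\mathcal D_0$: the rows are independent and uniform.
- $\mathcal D_1$: row $i$ is $\mathbf a_i^T\mathbf S'/q+N\{0,(k+1)\sigma^2\mathbf I\}$, with $\mathbf S'$ uniform on $\mathbb Z_q^{\ell\times(d+1)}$.
- $\mathcal D_2$: the same, but with $\mathbf S'=[\mathbf S,\mathbf S\mathbf z]$ and $\mathbf S$ uniform on $\mathbb Z_q^{\ell\times d}$.
- $\mathcal D_3$: row $i$ is $(\mathbf y_i,\mathbf z^T\mathbf y_i+e_i)$, as in Step 1.

Let $\pi_j$ be the rejection probability when Step 1 and the test are applied to $\mathcal D_j$. By assumption, $\pi_3-\pi_0\ge1/2$.

For distinct zero-one vectors $\mathbf z$ and $\mathbf z'$, the vector $\mathbf S(\mathbf z-\mathbf z')$ is uniform. Two independent copies of $[\mathbf S,\mathbf S\mathbf z]$ therefore coincide with probability at most $q^{-\ell d}\{q^{-\ell}+\binom dk^{-1}\}$. By the Cauchy–Schwarz inequality, this matrix is within total variation distance $\frac12\{q^\ell/\binom dk\}^{1/2}\le1/4$ of uniform; this is the leftover hash lemma. Thus $|\pi_2-\pi_1|\le1/4$, and one of $\pi_1-\pi_0$ and $\pi_3-\pi_2$ is at least $1/8$.

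Call a matrix an *LWE array* if its rows are $\mathbf a_i^T\mathbf S/q+N(0,\sigma^2\mathbf I)$ modulo 1, for a uniform secret matrix $\mathbf S$. Adding independent $N(0,k\sigma^2)$ noise to each entry sends a uniform array with $d+1$ columns to $\mathcal D_0$, and it sends an LWE array to $\mathcal D_1$.

For the other pair, let $\mathbf Q=[\mathbf I_d,\mathbf z]$, whose squared operator norm is $k+1$. Map each row $\mathbf v\in\mathbb T^d$ to $\mathbf v\mathbf Q+\mathbf g$, where
$$\mathbf g\sim N\big[0,\sigma^2\{(k+1)\mathbf I_{d+1}-\mathbf Q^T\mathbf Q\}\big]$$
is drawn independently for each row. An LWE array is sent to $\mathcal D_2$, since the two noise covariances add to $(k+1)\sigma^2\mathbf I$.

If instead $\mathbf v$ is uniform, the first $d$ output coordinates $\mathbf y$ are uniform and independent of $\mathbf g$. The last coordinate is $\mathbf z^T\mathbf y+\mathbf g\mathbf z_*$, where $\mathbf z_*=(-\mathbf z^T,1)^T$. Since $\mathbf Q\mathbf z_*=0$ and $|\mathbf z_*|^2=k+1$, the noise $\mathbf g\mathbf z_*$ has variance $(k+1)^2\sigma^2$. So a uniform array is sent to $\mathcal D_3$.

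In either case we can distinguish an LWE array with at most $p$ columns from a uniform array with advantage $1/8$. Replace the columns by uniform ones, one at a time. Some single replacement changes the acceptance probability by at least $1/(8p)$. Given LWE data $(\mathbf a_i,b_i)$, place the $b_i$ in that column and simulate the other columns, using the $\mathbf a_i$ and fresh secrets where needed. This solves LWE with advantage at least $1/(8p)$.

*Step 3: finite precision.* We have $\ell\le p$, so $q$ and $1/\sigma$ are polynomial in $p$. In every intermediate law, each real number passed to the test has a density bounded by a polynomial in $p$, and $Y$ has an exponential tail. Carry out the computations with $(p\mathcal T)^K$ digits, and stop each rejection sampler after $(p\mathcal T)^K$ attempts. For large $K$, the bits read by the test change with probability less than $1/(100p)$. The resulting circuit has size polynomial in $p\mathcal T$ and advantage at least $1/(10p)$. ∎

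**Proof of Theorem 1.** (a) Let $k=\lceil1/\varepsilon\rceil$, so that $D\ge\max(p,k)$. Let $\mathcal V$ be the tensor product of the polynomials in $\mathbf x$ of total degree at most $k$ and the step functions on $k$ equal subintervals of $[0,2]$. Its dimension is $kD$. Its natural orthonormal basis is bounded by $\sqrt k\,D$, because $|e_\nu|\le\prod_i(\nu_i+1)\le D$.

By A2 and A3, $W_0$ is $B^3$-Lipschitz in $t$, and $E(|\nabla W_0|^2+\|\nabla^2W_0\|_F^2)\le K$ for each $t$. By Lemma 3, $W_0$ is within $K\varepsilon$ of $\mathcal V$.

Let $W_*\in\mathcal V$ solve $\Gamma(W_*,V)=\Gamma_0(V)$ for all $V\in\mathcal V$. By Lemma 4, the matrix of this linear system has an inverse of norm at most $1/c_1$. The usual Galerkin argument gives, for every $V\in\mathcal V$,
$$c_1\|W_*-W_0\|^2\le\Gamma(W_*-W_0,V-W_0)\le2\|W_*-W_0\|\,\|V-W_0\|.$$
Hence $\|W_*-W_0\|\le K\varepsilon$.

Each entry of the system is the expectation of a known function of the data that is bounded by a power of $D$. Estimate every entry to within $c\varepsilon/(kD)$, solve the estimated system, and truncate the solution to $[1,B]$. The estimated matrix and right side have errors of norm at most $c\varepsilon$, so the result $\hat W$ satisfies $\|\hat W-W_0\|\le K\varepsilon$.

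Now run $K\log(1/\varepsilon)$ steps of Lemma 5 with $W=\hat W$, estimating each coordinate of $\mathbf M$ to within $\varepsilon/(p+1)$. The final error is at most $K\varepsilon$. After rescaling $\varepsilon$ and applying Lemma 2, the complexity $M$ and the running time are at most $D^K$. To obtain an estimator, answer each query by the mean of $M^3$ fresh observations and use Hoeffding's inequality.

(b) Take $m$, $\mathcal Z$ and $N$ from Lemma 2. With independent standard normal coefficients, put
$$\zeta(\mathbf x)=N^{-1/2}\sum_{\mathbf z\in\mathcal Z}\{\xi_{\mathbf z}\cos(2\pi\mathbf z^T\mathbf x)+\xi'_{\mathbf z}\sin(2\pi\mathbf z^T\mathbf x)\},\qquad\varphi=\Phi(\zeta),$$
where $\Phi$ is the standard normal distribution function. At each $\mathbf x$, Gaussian moment calculations give $E|\nabla\zeta|^4\le3(4\pi^2m)^2$ and $E\|\nabla^2\zeta\|_F^2\le(4\pi^2m)^2$. So the mean of $R(\varphi)^2$ over the coefficients and $\mathbf x$ is at most an absolute constant times $m^2$. By (9) and Markov's inequality, $P_\varphi\in\mathcal M$ with probability at least $7/8$, provided that $B_0$ is large enough.

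Given the covariates, the vector $(\zeta(\mathbf x_i))_{i\le n}$ is $N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ has unit diagonal. For $i\ne j$, orthogonality of the cosines gives $E\Sigma_{ij}^2=1/(2N)$.

The total variation distance between $N(0,\boldsymbol\Sigma)$ and $N(0,\mathbf I)$ is at most $2\|\boldsymbol\Sigma-\mathbf I\|_F$. This is trivial when the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and the bound $y-\log(1+y)\le y^2$ for $|y|\le1/2$.

Under $N(0,\mathbf I)$ the phases are independent and uniform, so by (6) the data have law $P_0^n$. The mixture of the laws $P_\varphi^n$ is therefore within total variation distance $n\sqrt{2/N}$ of $P_0^n$.

For an $\varepsilon$-accurate estimator, consider the event that the estimated coefficient of $x_1$ exceeds $\Delta/2$. It has probability at most $1/4$ under $P_0^n$ and at least $21/32$ under the mixture. Hence $n\ge\sqrt N/4\ge D^c$. ∎

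**Proof of Theorem 2.** (a) By A4, $W_0(t,\mathbf x)=\bar W(t,\mathbf P\mathbf x)$ for a $2\times p$ matrix $\mathbf P$ with orthonormal rows. The image of the open cube under $\mathbf P$ is open and convex. On it, $\bar W$ is $K$-Lipschitz in all its arguments, by A2 and A4. Extend $\bar W$ to a $K$-Lipschitz function from $[0,2]\times\mathbb R^2$ to $[1,B]$.

Replacing each row of $\mathbf P$ by a point of an $\varepsilon$-net of the unit sphere changes $W_0$ by at most $K\varepsilon$ in norm. By Hoeffding's inequality, the two resulting indices are at most $\{\log(1/\varepsilon)\}^{1/2}$ in absolute value, except with probability $4\varepsilon^2$. On the corresponding three-dimensional box, the bounded $K$-Lipschitz functions have a uniform $\varepsilon$-net of log-cardinality at most $K\varepsilon^{-3}\log(1/\varepsilon)$. So there is a fixed finite set $\mathcal W$ of functions with values in $[1,B]$ such that
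$$\log|\mathcal W|\le K(p+\varepsilon^{-3})\log(1/\varepsilon),$$
and some $W_*\in\mathcal W$ satisfies $\|W_*-W_0\|\le K\varepsilon$.

For $U,V\in\mathcal W$, put
$$\Omega(U,V)=\Gamma(U,U-V)-\Gamma_0(U-V)=\Gamma(U-W_0,U-V),$$
and let $\Omega_n$ be its sample version. The summands of $\Omega_n$ are bounded by $K$ and have second moment at most $K\|U-V\|^2$. With $K\varepsilon^{-2}\log|\mathcal W|$ observations, Bernstein's inequality and a union bound give, with probability at least $0.9$,
$$|\Omega_n(U,V)-\Omega(U,V)|\le K(\varepsilon\|U-V\|+\varepsilon^2)\quad\text{for all }U,V\in\mathcal W .$$

Let $\hat W$ minimize
$$\Psi(U)=\max_{V\in\mathcal W}\{\Omega_n(U,V)-\tfrac12c_1\|U-V\|^2\}$$
over $\mathcal W$. The norms here are known because the design is known. On the above event, Lemma 4 gives $\Psi(W_*)\le K\varepsilon^2$. With $s=\|\hat W-W_*\|$, taking $V=W_*$ gives
$$\Psi(\hat W)\ge\tfrac12c_1s^2-K\varepsilon s-K\varepsilon^2 .$$
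Thus $s\le K\varepsilon$, and so $\|\hat W-W_0\|\le K\varepsilon$.

Run $K\log(1/\varepsilon)$ steps of Lemma 5, estimating $\mathbf M$ at each step from $\lceil p/\varepsilon^2\rceil$ fresh observations. Then $E|\boldsymbol\xi_j|\le K\varepsilon$, so the final error has conditional mean at most $K\varepsilon$. Markov's inequality and a rescaling of $\varepsilon$ finish the proof.

(b) We use the orthogonality argument of Blum et al. (1994). Take $m$, $\mathcal Z$ and $N$ from Lemma 2. By Lemma 1, $P_0$ and all the $P_{\mathbf z}$ with $\mathbf z\in\mathcal Z$ belong to $\mathcal I$.

By (6), $dP_{\mathbf z}/dP_0=1+r_{\mathbf z}$ for the observed data, with $r_{\mathbf z}$ as in Remark 3. For distinct $\mathbf z,\mathbf z'\in\mathcal Z$, both $\mathbf z+\mathbf z'$ and $\mathbf z-\mathbf z'$ are nonzero. Integrating over $x_2,\dots,x_p$ shows that the $r_{\mathbf z}$ are orthogonal in $L^2(P_0)$. Their norms are at most one, so Bessel's inequality gives, for every query $h$,
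$$\sum_{\mathbf z\in\mathcal Z}(E_{\mathbf z}h-E_0h)^2\le1 .$$
The answer $E_0h$ is therefore admissible for all but at most $M^2$ values of $\mathbf z$.

Answer $E_0h$ whenever it is admissible. Fix the random seed of the algorithm and draw $\mathbf z$ uniformly from $\mathcal Z$. The runs under $P_0$ and $P_{\mathbf z}$ coincide with probability at least $1-M^3/N$. Since $\Delta\ge3\varepsilon$, two coinciding runs cannot both be accurate. But, averaged over the seed, both are accurate with probability at least $1/2$. Hence $M\ge(N/2)^{1/3}\ge D^c$. ∎

**Proof of Theorem 3.** Take $k=m=\lfloor c_0/(3\varepsilon)\rfloor$. For small $\varepsilon_0$ the conditions on $p$, $m$ and $k$ in Lemma 6 hold, and $k\log p$ is comparable to $u$. The laws in that lemma belong to $\mathcal I$ by Lemma 1, and $\Delta\ge3\varepsilon$. Rejecting when the estimated coefficient of $x_1$ exceeds $\Delta/2$ gives the required test. This proves (8).

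For (a) we may assume $a\le1/2$. With $\varepsilon=p^{-a}$ we have $\ell\ge cp^a$, so H1 and (8) show that the cost is superpolynomial. An estimator with error $O(p^An^{-a})$ would be $p^{-1/2}$-accurate with polynomially many observations. It therefore cannot run in polynomial time.

For (b), insert H2 into (8). If $\mathcal T\le p^A$, the resulting inequality gives
$$\varepsilon^{-1}\le K_A\{\log(1/\varepsilon)+\log\log p\}.$$
This forces $\varepsilon^{-1}\le K'_A\log\log p$ for large $p$. Accuracy better than $p^{-1/2}$ implies accuracy $p^{-1/2}$, so it is excluded as well. ∎

**Proof of Theorem 4.** Take $m=2$, $k=\lfloor\sqrt p\rfloor$ and $\varepsilon_1=c_0/6$. Then $\Delta\ge3\varepsilon_1$, and by Lemma 1 the laws in Lemma 6 belong to $\mathcal I'$. For large $p$, an $\varepsilon_1$-accurate estimator of cost $\mathcal T$ gives $(p\mathcal T)^K\ge H(\ell)$ with $\ell\ge c\sqrt p$. The claim follows from H1. ∎
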